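# A short analysis of SDP rounding for max hypergraph cut with limited unbalance

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu, Yu, Zhang and Zhang (2014) gave a randomized algorithm, based on semidefinite programming (SDP), for finding a heavy cut of an $m$-vertex weighted hypergraph whose sides differ in size by at most $\tau m$. We give a short proof of their performance guarantee for all $\tau\in[0,1]$ and all choices of the rounding parameters. We also replace their computer evaluation for hypergraphs by the inequality of arithmetic and geometric means and a few lines of arithmetic. Up to an arbitrarily small loss for large $m$, we obtain the ratio $0.6482$ for every $\tau$ and $0.755$ for $\tau=1$, where they report $0.6271$ and $0.7524$. If every edge has at least three vertices, we obtain $0.7758$ for every $\tau$.

**Keywords** hypergraph cut, limited unbalance, semidefinite programming, randomized rounding

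**MSC(2020)** 68W25, 90C22, 90C27

## 1 Introduction

Let $H=(V,E)$ be a hypergraph on $V=\{1,\ldots,m\}$ with edge weights $\omega_S\geqslant0$. A bipartition of $V$ *cuts* the edge $S$ if $S$ meets both sides. In *Max Hypergraph Cut with Limited Unbalance* (MHC-LU) we are also given $u=\tau m$, where $0\leqslant\tau\leqslant1$. The aim is to maximize the weight of the cut edges over all bipartitions whose sides differ in size by at most $u$. We denote the optimum by $\omega^{\rm opt}$.

For graphs, the case $\tau=1$ is Max Cut, for which Goemans and Williamson [10] introduced hyperplane rounding. The case $\tau=0$ is Max Bisection. Frieze and Jerrum [7] treated it by repairing the sizes of the sides after rounding. Ye [15] refined their method, and Galbiati and Maffioli [8] extended it to all $\tau$. The Lasserre hierarchy later gave better ratios for Max Bisection [3, 13].

For hypergraphs, Ageev and Sviridenko [1] obtained the ratio $1/2$ when $\tau=0$. The case $\tau=1$, Max Set Splitting, was studied by Andersson and Engebretsen [2] and by Zhang, Ye and Han [16]. Xu, Yu, Zhang and Zhang [14] covered all $\tau$. Their main result [14, Theorems 6.2 and 6.3] is a formula for the performance ratio in terms of four rounding parameters. They derive it by optimizing an auxiliary multiplier in several cases, and evaluate it through a Karush–Kuhn–Tucker analysis followed by numerical optimization. For $\tau=0$, Li, Gutin, Han, Sun and Zhang [12] recently obtained $0.6818$, and $0.7728$ when all edges have at least three vertices, using the Lasserre hierarchy and interval arithmetic.

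We keep the algorithm of [14] and simplify its analysis in two ways. As in [14], all ratios hold up to an arbitrarily small loss for large $m$; Section 5 gives the precise meaning.

- Repairing the sizes divides the weight of a cut by at most a random factor $D$. If the expected weight before the repair is at least $\alpha\omega^{\rm opt}$, repeated sampling achieves the ratio $\alpha/\mathbb E[D]$. The three cases of the formula in [14] then come from three elementary upper bounds on $\max\{Y-\tau,0\}$ (Theorem 5.2).
- Given the Gaussian vector used in the rounding, the vertices are placed independently. The probability that an edge is uncut is therefore controlled by the squared average bias of its vertices. The same quantity, taken over $V$, controls the unbalance. One second-moment estimate thus serves both purposes, and gives the ratios in Table 1 without numerical optimization (Theorem 5.3).

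**Table 1** Performance ratios for MHC-LU (our values are rounded down)

| $\tau$ | 0 | 0.25 | 0.5 | 0.75 | 0.8 | 0.9 | 0.999 | 1 |
|---|---|---|---|---|---|---|---|---|
| all hypergraphs, here | 0.6482 | 0.7215 | 0.7189 | 0.7235 | 0.7273 | 0.7384 | 0.7548 | 0.7550 |
| reported in [14] | 0.6271 | 0.7105 | 0.7130 | 0.7194 | 0.7245 | 0.7353 | 0.7522 | 0.7524 |
| edge sizes $\geqslant3$, here | 0.7758 | 0.7906 | 0.7858 | 0.7864 | 0.7878 | 0.7923 | 0.7990 | 0.7991 |
| reported in [14] | 0.7042 | 0.7459 | 0.7495 | 0.7564 | – | 0.7656 | 0.7740 | 0.7741 |

At $\tau=0$, our ratio is below that of [12] for general hypergraphs, and slightly above it when all edge sizes are at least three.

Several of our tools are standard. The conditional view of the rounding is the RPR$^2$ technique of Feige and Langberg [6]. The inequality of arithmetic and geometric means was applied to clauses by Goemans and Williamson [9]. The moment expansion that we use for small edges, and the convexity properties of the correlation function, can be found in [4]. In related work on MAX SAT, Deng [5] also bounds a conditional failure probability by a quadratic, but conditions on the signs produced by the hyperplane.

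Section 2 describes the algorithm and proves the second-moment estimate. Sections 3 and 4 bound the expected weight and the cost of the repair. Section 5 combines these bounds.

## 2 The SDP relaxation and its rounding

Put $h=\lfloor(m+u)/2\rfloor$. A bipartition is feasible exactly when both sides have at most $h$ vertices, so we assume $h\geqslant m/2$. We discard edges of size one and assume $\omega^{\rm opt}>0$. For numbers or vectors $a_i$, write $\bar a_S=|S|^{-1}\sum_{i\in S}a_i$.

The relaxation has unit vectors $v_0,\ldots,v_m$, with $X_{ij}=v_i\cdot v_j$, and numbers $z_S\in[0,1]$. It maximizes $\sum_S\omega_Sz_S$ subject to

$$\|\bar v_S\|^2\leqslant(1-z_S)+z_S(1-2/k)^2\qquad(S\in E,\ k=|S|),\tag{2.1}$$

$$\|\bar v_V\|^2\leqslant\tau^2.\tag{2.2}$$

Expanding the square shows that (2.1) is equivalent to

$$\sum_{i<j\in S}X_{ij}\leqslant\binom k2-2(k-1)z_S.\tag{2.3}$$

A feasible bipartition gives a solution with $v_i=\pm v_0$ and with $z_S$ indicating whether $S$ is cut, because the signs on a cut edge have sum at most $k-2$ in absolute value. Hence an optimal solution satisfies

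$$\sum_S\omega_Sz_S\geqslant\omega^{\rm opt}.\tag{2.4}$$

Any further constraints valid for all feasible bipartitions may be added. In particular, everything below applies to the relaxation of [14], which includes triangle inequalities and $\sum_{i<j\in S}X_{ij}\geqslant-\lfloor k/2\rfloor$. As usual, we neglect the arbitrarily small error made in solving the SDP.

Fix $\theta,\theta'\in(0,1]$, $\nu\in[0,1]$, $p\in[0,1/2]$ and $\epsilon\in(0,1)$. Put

$$q=1-p,\qquad\rho=1-2p,\qquad K(\lambda)=\frac2\pi\arcsin(\theta\lambda).$$

**The algorithm of [14].**

**Step 1.** Solve the relaxation. Perform Steps 2–4 independently $\lceil(2/\epsilon)\ln(1/\epsilon)\rceil$ times, and return the heaviest cut found.

**Step 2.** With probability $\nu$, draw a standard Gaussian vector $g$ and independent standard normal variables $\xi_i$, and set
$$\sigma_i=\operatorname{sgn}\big(\sqrt\theta\,g\cdot v_i+\sqrt{1-\theta}\,\xi_i\big).$$
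Otherwise, draw independent signs $\sigma_i$ with means $\theta'X_{0i}$.

**Step 3.** Reverse each sign independently with probability $p$. The resulting vector $x\in\{-1,1\}^V$ defines a cut of weight $\omega(x)$. Let $V_1$ be its larger side.

**Step 4.** If $|V_1|>h$, share the weight of each cut edge equally among its vertices in $V_1$. Keep the $h$ vertices of $V_1$ with the largest total shares, and move the others across.

Step 2 chooses between outward rotation [15, 17] and linear rounding [11], and Step 3 comes from [2]. Define

$$D=\max\{1,|V_1|/h\}\in[1,2].$$

The first lemma and its proof follow [7, 14].

**Lemma 2.1.** *Step 4 produces a feasible cut of weight at least $\omega(x)/D$.*

*Proof.* We may assume $|V_1|>h$. The new sides have sizes $h$ and $m-h\leqslant h$. The shares sum to $\omega(x)$, so the kept vertices hold at least $h\omega(x)/|V_1|$. Every edge that contributes to their shares is still cut. □

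Let $\mathcal G$ record the branch taken in Step 2 and, in the first branch, the vector $g$. Put $y_i=\mathbb E[\sigma_i\mid\mathcal G]\in[-1,1]$. Given $\mathcal G$, the signs $x_i$ are independent and have means $\rho y_i$.

**Lemma 2.2.** *For all $i,j\in V$, including $i=j$,*

$$\mathbb E[y_iy_j]=C_{ij}:=\nu K(X_{ij})+(1-\nu)\theta'^2X_{0i}X_{0j}.$$

*Consequently, if $K(\lambda)\leqslant a+c\lambda$ on $[-1,1]$, then every nonempty $S\subseteq V$ satisfies*

$$\mathbb E[\bar y_S^{\,2}]\leqslant\nu\big(a+c\|\bar v_S\|^2\big)+(1-\nu)\theta'^2\|\bar v_S\|^2.\tag{2.5}$$

*Proof.* In the second branch, $y_i=\theta'X_{0i}$. In the first, define $\sigma_j'$ like $\sigma_j$, but with a fresh copy of $\xi_j$. Then $y_iy_j=\mathbb E[\sigma_i\sigma'_j\mid g]$. Now $\sigma_i$ and $\sigma_j'$ are the signs of two jointly normal variables with correlation $\theta X_{ij}$. By the hyperplane formula [10], they differ with probability $\arccos(\theta X_{ij})/\pi$, so their product has mean $K(X_{ij})$.

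For (2.5), average over $(i,j)\in S\times S$ and use $(v_0\cdot\bar v_S)^2\leqslant\|\bar v_S\|^2$. □

## 3 Bounding the probability that an edge is cut

We first define the constants in the formula of [14]. Fix an integer $M\geqslant4$. For $3\leqslant k<M$, let $\alpha_k\geqslant0$ be any number such that

$$\sum_{i<j\in S}\frac{1-C_{ij}}2\geqslant\alpha_k\lfloor k^2/4\rfloor z_S\tag{3.1}$$

for every feasible SDP solution and every edge $S$ of size $k$. The constant $\alpha_k$ of [14] has this property by definition: it minimizes the corresponding quotient under the linear constraints on a single edge. Put

$$\begin{aligned}
r_2&=\nu\inf_{-1\leqslant\lambda<1}\frac{1-\rho^2K(\lambda)}{1-\lambda}+(1-\nu)\frac{1-\rho^2\theta'^2}2,\\
r_k&=\alpha_k(1-pq^{k-1}-p^{k-1}q)+(1-\alpha_k)(1-p^k-q^k)&&(3\leqslant k<M),\\
r_k&=1-p^M-q^M&&(k\geqslant M).
\end{aligned}$$

In [14], the quotient in $r_2$ is written as $\rho^2\varphi(t)/t+2pq/t$, where $t=(1-\lambda)/2$ and $\varphi(t)=(1-K(\lambda))/2$. It is minimized there only to the right of the minimizer of $\varphi(t)/t$. The value is the same, since neither term is smaller to the left of that point.

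The next lemma uses the arguments of [2, 16].

**Lemma 3.1.** *The vector $x$ cuts an edge $S$ of size $k$ with probability at least $r_kz_S$.*

*Proof.* For $S=\{i,j\}$ the probability is $(1-\rho^2C_{ij})/2$. This is at least $r_2z_S$, because $z_S\leqslant(1-X_{ij})/2\leqslant1$.

Let $k\geqslant3$. If $\sigma$ has $j$ positive signs on $S$, then $x$ cuts $S$ with probability $e_j=1-p^jq^{k-j}-p^{k-j}q^j$. This sequence is symmetric and concave, so $e_0=e_k\leqslant e_1\leqslant e_j$ for $0<j<k$. For $k\geqslant M$ we are done, since $e_0\geqslant r_k$.

For $k<M$, note that $\sigma$ separates at most $\lfloor k^2/4\rfloor$ pairs of $S$, and that the left side of (3.1) is the expected number of separated pairs. Thus $\sigma$ cuts $S$ with probability at least $\alpha_kz_S$. Hence $x$ does so with probability at least $e_0+(e_1-e_0)\alpha_kz_S\geqslant r_kz_S$. □

The rest of this section is needed only for the explicit ratios. It avoids the constants $\alpha_k$ altogether. Let

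$$\psi_k(t)=\Big(\frac{1+t}2\Big)^k+\Big(\frac{1-t}2\Big)^k.$$

**Lemma 3.2.** *Let $\nu=1$. Suppose that $K(\lambda)\leqslant a+c\lambda$ on $[-1,1]$, where $c\geqslant0$ and $\rho^2(a+c)\leqslant1$. Then $x$ cuts an edge $S$ of size $k$ with probability at least $(1-Q_k)z_S$, where*

$$Q_k=2^{1-k}(1-\mu_k)+\psi_k(\rho)\mu_k,\qquad\mu_k=a+c(1-2/k)^2.$$

*For $k\leqslant4$, the same holds with $Q_k$ replaced by $P_k$, where*

$$P_2=\frac{1+\rho^2(a-c)}2,\qquad P_3=\frac{1+\rho^2(3a-c)}4,\qquad P_4=\frac{1+6\rho^2a+\rho^4}8.$$

*Proof.* Write $z=z_S$. By conditional independence, $S$ is uncut with probability

$$U=\mathbb E\bigg[\prod_{i\in S}\frac{1+\rho y_i}2+\prod_{i\in S}\frac{1-\rho y_i}2\bigg].\tag{3.2}$$

The inequality of arithmetic and geometric means gives $U\leqslant\mathbb E[\psi_k(\rho\bar y_S)]$. The polynomial $\psi_k$ is even, has nonnegative coefficients, and has constant term $2^{1-k}$. Since $|\bar y_S|\leqslant1$, it follows from (2.5) and (2.1) that

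$$\begin{aligned}
U&\leqslant2^{1-k}+\big(\psi_k(\rho)-2^{1-k}\big)\mathbb E[\bar y_S^{\,2}]\\
&\leqslant2^{1-k}+\big(\psi_k(\rho)-2^{1-k}\big)\big((1-z)(a+c)+z\mu_k\big).
\end{aligned}$$

The last expression is affine in $z$ and equals $Q_k$ at $z=1$. At $z=0$ it is at most $1$, because $\psi_k(\rho)-2^{1-k}\leqslant\rho^2(1-2^{1-k})$. Hence $1-U\geqslant(1-Q_k)z$.

For $k\leqslant4$, expand (3.2) instead. The terms of odd degree cancel, and the product of four $y_i$ is at most $1$. Lemma 2.2 and (2.3) give

$$U\leqslant2^{1-k}\bigg(1+\binom k2\rho^2(a+c)-2(k-1)\rho^2cz+\binom k4\rho^4\bigg).$$

This affine function is at most $1$ at $z=0$ and equals $P_k$ at $z=1$. □

**Corollary 3.3.** *Let $\nu=1$.*

(i) *If $\theta=\sqrt3/2$ and $p=0.06$, then $\mathbb E[\omega(x)]\geqslant0.755\,\omega^{\rm opt}$.*

(ii) *If $\theta=\sin(\pi/10)$, $p=0$ and every edge has at least three vertices, then $\mathbb E[\omega(x)]\geqslant0.7991\,\omega^{\rm opt}$.*

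*Proof.* The function $K$ is concave on $[-1,0]$ and convex on $[0,1]$. For $0<t<\theta$, its tangent at $-t/\theta$ is

$$T(\lambda)=\frac2\pi\bigg(\frac{t+\theta\lambda}{\sqrt{1-t^2}}-\arcsin t\bigg).$$

A line therefore dominates $K$ on $[-1,1]$ if it is at least $T$ at $-1$ and $0$, and at least $K$ at $1$. This verifies the three lines below. The coefficients of $T$ are rounded to five decimals.

| $\theta$ | $t$ | $T(\lambda)$ | $K(1)$ | dominating line |
|---|---|---|---|---|
| $\sqrt3/2$ | $1/2$ | $0.03422+0.63662\lambda$ | $2/3$ | $L_1=0.035+0.636\lambda$ |
| $\sqrt3/2$ | $4/5$ | $0.25849+0.91888\lambda$ | $2/3$ | $L_2=0.259+0.919\lambda$ |
| $\sin(\pi/10)$ | $3/20$ | $0.00073+0.19898\lambda$ | $1/5$ | $L_3=0.0009+0.1991\lambda$ |

We apply Lemma 3.2 to every edge and sum using (2.4). The condition $\rho^2(a+c)\leqslant1$ holds in each application.

(i) Here $\rho=0.88$ and $\psi_k(\rho)=0.94^k+0.06^k$. Using $L_2$ for $k=2$ and $L_1$ otherwise, we obtain the following upper bounds, all below $0.245$.

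| $P_2$ | $P_3$ | $P_4$ | $Q_5$ | $Q_6$ | $Q_7$ | $Q_8$ | $Q_9$ |
|---|---|---|---|---|---|---|---|
| 0.2445 | 0.1472 | 0.2203 | 0.2398 | 0.2405 | 0.2432 | 0.2442 | 0.2428 |

For $k\geqslant9$, both terms of $Q_k$ decrease with $k$. The first does so because $\mu_k$ increases and stays below $1$. For the second, we have $\psi_{k+1}(\rho)\leqslant0.94\,\psi_k(\rho)$ and

$$\frac{\mu_{k+1}}{\mu_k}\leqslant\bigg(\frac{k(k-1)}{(k+1)(k-2)}\bigg)^2\leqslant\Big(\frac{36}{35}\Big)^2<\frac1{0.94}.$$

(ii) Here $\rho=1$ and we use $L_3$, which gives $P_3=0.2009$. For $k\geqslant4$,

$$Q_k\leqslant2^{1-k}+\mu_k=2^{1-k}+0.2-0.1991\,\frac{4(k-1)}{k^2}\leqslant0.2,$$

since $2^{1-k}\leqslant1/(2k)$ and $4(k-1)/k^2\geqslant3/k$. □

## 4 Bounding $\mathbb E[D]$

For $s\geqslant0$, let $\delta(\tau,s)$ be the least of the applicable numbers

$$\sqrt s,\qquad\frac s{4\tau}\quad(\text{if }\tau>0),\qquad(1-\tau)s\quad(\text{if }\tau\geqslant1/2).\tag{4.1}$$

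**Lemma 4.1.** *If $\rho^2\,\mathbb E[\bar y_V^{\,2}]\leqslant s$, then*

$$\mathbb E[D]\leqslant1+\frac{\delta(\tau,s)}{1+\tau}+\frac5{\sqrt m}.$$

*Proof.* Write $t_+=\max\{t,0\}$. We have $|V_1|=m(1+|\bar x_V|)/2$ and $m(1+\tau)/2<h+1\leqslant h(1+2/m)$. Therefore

$$D\leqslant\Big(1+\frac2m\Big)\max\Big\{1,\frac{1+|\bar x_V|}{1+\tau}\Big\}\leqslant1+\frac{(|\bar x_V|-\tau)_+}{1+\tau}+\frac4m.$$

Given $\mathcal G$, the variable $\bar x_V$ has mean $\rho\bar y_V$ and variance at most $1/m$. Replacing $|\bar x_V|$ by $Y=\rho|\bar y_V|\in[0,1]$ thus changes the expectation of the right side by at most $1/\sqrt m$.

It remains to show that $\mathbb E[(Y-\tau)_+]\leqslant\delta(\tau,s)$. In the three cases of (4.1), $(Y-\tau)_+$ is at most $Y$, $Y^2/(4\tau)$ and $(1-\tau)Y^2$, respectively. The last two bounds follow from $(Y-2\tau)^2\geqslant0$ and $(1-Y)(\tau-(1-\tau)Y)\geqslant0$. Now take expectations and use $\mathbb E[Y^2]\leqslant s$. □

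## 5 The performance ratio of the algorithm

We say that the algorithm *has ratio $R$* if, with probability at least $1-\epsilon$, it returns a feasible cut of weight at least

$$\big(R-\epsilon-O(m^{-1/2})\big)\,\omega^{\rm opt},$$

where the implied constant is absolute. This is the guarantee written as $R-o(1)$ in [14]. Solving instances with $m=O(\epsilon^{-2})$ by enumeration gives $R-2\epsilon$ for all $m$.

**Lemma 5.1.** *If $\mathbb E[\omega(x)]\geqslant\alpha\omega^{\rm opt}$ with $\alpha\geqslant0$, and $\rho^2\,\mathbb E[\bar y_V^{\,2}]\leqslant s$, then the algorithm has ratio*

$$R(\alpha,s,\tau)=\frac{\alpha(1+\tau)}{1+\tau+\delta(\tau,s)}.$$

*Proof.* Let $W\omega^{\rm opt}$ be the weight obtained in one run of Steps 2–4. By Lemma 2.1, $W\leqslant1$ and $\alpha\leqslant\mathbb E[DW]\leqslant2$. Put $r=\alpha/\mathbb E[D]-\epsilon$, which we may assume is positive. Since $DW\leqslant2$,

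$$\alpha\leqslant\mathbb E[DW]\leqslant r\,\mathbb E[D]+2\Pr(W>r)\leqslant\alpha-\epsilon+2\Pr(W>r).$$

Each run thus has $W>r$ with probability at least $\epsilon/2$, and all runs fail with probability at most $\epsilon$. Lemma 4.1 completes the proof. □

We can now prove the main result of [14]. Define

$$\kappa=\inf_{-1\leqslant\lambda<1}\frac{K(1)-K(\lambda)}{1-\lambda}\geqslant0,$$

$$4\beta=\nu\big(1-\rho^2K(1)+\rho^2\kappa(1-\tau^2)\big)+(1-\nu)(1-\rho\theta'\tau)^2.$$

**Theorem 5.2** (Xu, Yu, Zhang and Zhang)**.** *Fix any $\theta,\theta',\nu,p,M$ as above, and let $\alpha$ be the minimum of $r_k$ over the edge sizes $k$ that occur. The algorithm has each of the ratios*

$$\begin{aligned}
\overline R_0&=\frac{\alpha}{1+\sqrt{1-4\beta}}&&(0\leqslant\tau\leqslant1),\\
\overline R_1&=\frac{\alpha\tau(1+\tau)}{(1+2\tau)^2/4-\beta}&&(0<\tau\leqslant1),\\
\overline R_2&=\frac{\alpha(1+\tau)}{2-4(1-\tau)\beta}&&(1/2\leqslant\tau\leqslant1).
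\end{aligned}$$

*Proof.* Lemma 3.1 and (2.4) give $\mathbb E[\omega(x)]\geqslant\alpha\omega^{\rm opt}$. Apply (2.5) to $V$ with the line $K(1)-\kappa+\kappa\lambda$. By (2.2),

$$\rho^2\,\mathbb E[\bar y_V^{\,2}]\leqslant\nu\rho^2\big(K(1)-\kappa(1-\tau^2)\big)+(1-\nu)(\rho\theta'\tau)^2\leqslant1-4\beta,$$

where the last step uses $t^2\leqslant1-(1-t)^2$ for $t\in[0,1]$. Now apply Lemma 5.1 with $s=1-4\beta$. The first entry of (4.1) gives at least $\overline R_0$. The other two give exactly $\overline R_1$ and $\overline R_2$. □

For graphs we have $\alpha=r_2$, and $\overline R_2$ is the expression tabulated in [14, Table 3]. For hypergraphs, the following theorem gives Table 1.

**Theorem 5.3.** *Let $\nu=1$ and $0\leqslant\tau\leqslant1$.*

(i) *With $\theta=\sqrt3/2$ and $p=0.06$, the algorithm has ratio*
$$R\big(0.755,\ 0.88^2(0.035+0.636\tau^2),\ \tau\big)>0.6482.$$

(ii) *With $\theta=\sin(\pi/10)$ and $p=0$, on hypergraphs whose edges all have at least three vertices, it has ratio*
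$$R\big(0.7991,\ 0.0009+0.1991\tau^2,\ \tau\big)>0.7758.$$

*Proof.* Apply (2.5) to $V$ with $L_1$ in case (i) and $L_3$ in case (ii). The stated ratios then follow from (2.2), Corollary 3.3 and Lemma 5.1.

For the uniform bounds, write the second argument of $R$ as $s=A+B\tau^2$. In both cases $2A\leqslant B$ and $B+4A\leqslant8\sqrt A$. If $\tau\leqslant2A/B$, then $\sqrt s\leqslant(1+\tau)\sqrt A$. On $[2A/B,1]$, the convex function $s/(4\tau)$ is at most $(1+\tau)\sqrt A$, since its values at the endpoints are $(B+4A)/8\leqslant\sqrt A$ and $(A+B)/4\leqslant2\sqrt A$. Hence $R\geqslant\alpha/(1+\sqrt A)$ for every $\tau$, which gives both numbers. □

**Remark 5.4.** We proved the numerical bounds separately because the formula does not reproduce $0.7524$ at the parameters $\nu=1$, $\theta=0.967$, $p=0.1$, $M=15$ listed in [14]. Take an edge of size six whose vectors form two groups of equal vectors, of sizes two and four, with inner product $-1/4$ between the groups. Let $v_0$ be orthogonal to both. The constraints of [14] on this edge hold with $z_S=1$, and the left side of (3.1) is less than $5.2$. Thus $\alpha_6<0.578$ and $r_6<0.742$. Theorem 5.3 shows that the reported hypergraph ratios are nevertheless attained by the same algorithm with other parameters.

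It would be interesting to know whether the ratio $0.6818$ of [12] for general hypergraph bisection can be reached using only the constraints (2.1) and (2.2).
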